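# Polynomial-delay computation of all solutions of linear generalized Nash equilibrium problems with bounded width and height

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an algorithm that lists the maximal convex subsets of the solution set of a linear generalized Nash equilibrium problem with integer data, each exactly once. The feasible set may be unbounded or degenerate, and the constraints need not be shared. The time between two outputs and the memory are at most $(nH)^{O(k+1)}$ times a polynomial in the input length. Here $n$ is the number of variables, $k$ is a rank-based width of the coupling between the players, and $H$ is a given bound on the entries of the constraint matrix and on the numerators and denominators of vectors generating the feasible set. For fixed $k$ and polynomially bounded $H$ the effort per output is thus polynomial, whatever the number of players and their dimensions. The dependence on $H$ cannot be made polylogarithmic unless P = NP, and under the Exponential Time Hypothesis the exponent cannot be lowered to $o(k)$.

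**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Polynomial delay · Branch decomposition · Reverse search

## 1 Introduction

A generalized Nash equilibrium problem often has a continuum of solutions, and its solution set may be nonconvex and disconnected; see Facchinei and Kanzow (2010) for a survey. A single equilibrium then says little about the game, and one would like to have a description of all of them.

We study this task for linear generalized Nash equilibrium problems (LGNEPs), in which player $\nu\in\mathcal N:=\{1,\dots,N\}$ solves

$$\min_{x^\nu\in\mathbb R^{n_\nu}}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad A^{\nu\nu}x^\nu+\sum_{\mu\ne\nu}A^{\nu\mu}x^\mu\le b^\nu .$$

All data are integral, and $L$ is their binary encoding length. Stacking the blocks gives $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and the feasible set $X:=\{x\mid Ax\le b\}$. The solution set $S$ consists of the points $x$ at which every $x^\nu$ is optimal for player $\nu$.

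Nabetani et al. (2011) write the solution set of an affine game as a finite union of polyhedra. For LGNEPs with bounded $X$, Dreves (2017, Theorem 1) computes $S$ in finite time as a union of faces of $X$. His method runs through a product of $N$ families of index sets, solves up to $\binom mn$ linear systems to find vertices, and removes redundant faces at the end. It can take exponential time even if $S$ is a single point. Later, Feinstein and Rudloff (2024) obtained $S$ by intersecting the efficient sets of $N$ vector optimization problems. Active sets or multiplier supports are also enumerated for wider classes of games, see Choi et al. (2024) and Hall et al. (2026). To our knowledge, none of these methods has a running time bound that is polynomial in the sizes of input and output for the classes treated here.

Our bound uses two parameters. For $P,Q\subseteq\mathcal N$ let $\bar P:=\mathcal N\setminus P$, and let $A^{PQ}$ consist of the blocks $A^{\nu\mu}$ with $\nu\in P$, $\mu\in Q$. The interaction of $P$ with the other players is measured by

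$$\rho(P):=\operatorname{rank}A^{P\bar P}+\operatorname{rank}A^{\bar PP}.$$

A *decomposition tree* is a rooted binary tree whose nodes are sets of players. Its root is $\mathcal N$, its leaves are the singletons, and each inner node $P$ is the disjoint union of its children $P'$ and $P''$. The width of the tree is the largest value of $\rho$ at a node. The *width* of the LGNEP is the smallest width of such a tree. This is a block version of the bi-rank-width of Kanté and Rao (2013).

An integer $H\ge2$ is a *height bound* if the entries of $A$ lie in $[-H,H]$ and the cone

$$\hat X:=\{(x,t)\in\mathbb R^{n+1}\mid Ax\le tb,\ t\ge0\}$$

is generated by integer vectors with entries in $[-H,H]$. For a nonempty polytope $X$, the second condition says that each vertex has the form $p/q$ with integral $p,q$ and $\|p\|_\infty,q\le H$. Neither parameter involves the costs.

Our main result, Theorem 2, is the following.

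> Given an LGNEP of width $k$ and a height bound $H$, the maximal convex subsets of $S$ can be listed without repetition, with delay and memory $(nH)^{O(k+1)}\operatorname{poly}(L)$.

The *delay* bounds the time before the first output, between consecutive outputs, and until termination. Each subset is a face of $X$ and is reported by its active constraints. Compared with Dreves (2017), boundedness of $X$ is no longer needed, and finite termination is replaced by a bound on the work per face. The bound is polynomial if $k$ is fixed and $H$ is polynomially bounded. This holds, for instance, if $A$ is a totally unimodular block diagonal matrix plus a product $UV$ of integer matrices with fixed inner dimension, and the entries of $U$, $V$ and $b$ are polynomially bounded.

Several tools are taken from earlier work. Dynamic programming over discretized interfaces is used by Kearns et al. (2001) for graphical games and by Cunningham and Geelen (2007) for integer programs of bounded branch-width. The closest enumeration result is due to Reimers and Stougie (2014). They list the vertices of a polytope of bounded branch-width in total polynomial time, without a height bound, and with the number of vertices raised to a power that grows with the width. Reverse search goes back to Avis and Fukuda (1996). Lexicographic completion and alternating output are standard devices for listing maximal sets, see Makino and Uno (2004). The new step is Lemma 3: every maximal solution face but one can be recovered from another one by taking a single affine section and inserting two table entries.

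We use the following notation. For $x\in\mathbb R^n$, $w\in\mathbb R^m$ and $J\subseteq\{1,\dots,m\}$, the parts belonging to the players in $P$ are $x^P$, $w^P$ and $J^P$. We write $\nu$ for $\{\nu\}$. For $x\in X$ and $\emptyset\ne C\subseteq X$ let

$$I(x):=\{i\mid A_{i\bullet}x=b_i\},\qquad I(C):=\bigcap_{x\in C}I(x),\qquad F(J):=\{x\in X\mid J\subseteq I(x)\}.$$

If $C$ is convex, averaging finitely many of its points gives an $x\in C$ with $I(x)=I(C)$.

Section 2 contains the algorithm and its analysis. Section 3 gives classes of games with polynomial delay and proves the two lower bounds. Section 4 concludes.

## 2 The algorithm and its complexity

Let $\mathcal M$ be the family of inclusion-minimal members of $\{I(x)\mid x\in S\}$. The first lemma shows that $\mathcal M$ gives a shortest description of $S$ by convex pieces. Part (a) is the optimality condition also used by Dreves (2017).

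**Lemma 1**

(a) *A point $x\in X$ lies in $S$ if and only if, for each $\nu$, the vector $-c^\nu$ is a nonnegative combination of the rows of $A^{\nu\nu}$ indexed by $I(x)^\nu$.*

(b) *The map $I\mapsto F(I)$ is a bijection from $\mathcal M$ onto the maximal nonempty convex subsets of $S$. These sets cover $S$, and $S$ is not a union of fewer than $|\mathcal M|$ convex sets.*

*Proof* Part (a) is linear programming duality. It implies $F(I(x))\subseteq S$ for every $x\in S$.

Let $C\subseteq S$ be nonempty and convex. Then $I(C)=I(x)$ for some $x\in C$. Hence $I(C)$ contains some $I\in\mathcal M$, and $C\subseteq F(I)$.

For each $I\in\mathcal M$ choose $x_I\in S$ with $I(x_I)=I$. If $x_I\in F(K)$ with $K\in\mathcal M$, then $K\subseteq I$ and so $K=I$. Therefore none of the sets $F(I)$ contains another, and no convex subset of $S$ contains two of the points $x_I$. This proves (b). □

The players in $P$ and those in $\bar P$ influence each other only through the *interface* $\sigma_P(x)\in\mathbb R^m$, defined by

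$$\sigma_P(x)^P:=A^{P\bar P}x^{\bar P},\qquad \sigma_P(x)^{\bar P}:=A^{\bar PP}x^P .$$

The linear map $\sigma_P$ has rank $\rho(P)$, and $\sigma_{\mathcal N}=0$.

Fix a decomposition tree. A *test family* consists of finite sets $\Omega_P\subseteq\mathbb Q^m$, one for each node, with $\Omega_{\mathcal N}=\{0\}$ and the following property: for every $I\in\mathcal M$ there is an $x\in X$ with $I(x)=I$ and $\sigma_P(x)\in\Omega_P$ for all nodes $P$. We assume for now that a test family is given. Lemma 4 will construct one.

A triple $(s,s',s'')$ of vectors in $\mathbb R^m$ is *compatible* at the inner node $P$ if

$$s^{\bar P}=(s'+s'')^{\bar P},\qquad (s')^{P'}=(s+s'')^{P'},\qquad (s'')^{P''}=(s+s')^{P''}.\tag{1}$$

For every $x$ the triple $(\sigma_P(x),\sigma_{P'}(x),\sigma_{P''}(x))$ is compatible. Note also that (1) determines $s$ from $s'$ and $s''$.

For a player $\nu$ and $s\in\Omega_\nu$, let $R(\nu,s)$ be the polyhedron of all optimal solutions $u$ of

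$$\min_u\ \langle c^\nu,u\rangle\quad\text{s.t.}\quad A^{\nu\nu}u\le b^\nu-s^\nu\tag{2}$$

that in addition satisfy $A^{\mu\nu}u=s^\mu$ for all $\mu\neq\nu$. If $R(\nu,s)\ne\emptyset$, let $J(\nu,s)\subseteq\{1,\dots,m\}$ index the constraints of (2) that are active on all of $R(\nu,s)$.

A *labelling* of a node $P$ assigns a vector $s_Q\in\Omega_Q$ to every node $Q\subseteq P$, such that $(s_Q,s_{Q'},s_{Q''})$ is compatible at each inner node and $R(\nu,s_\nu)\neq\emptyset$ at each leaf. Its *pattern* is $\bigcup_{\nu\in P}J(\nu,s_\nu)$. A labelling of the root is called *full*.

We compare index sets by the weight $\omega(J):=\sum_{i\in J}2^i$. Distinct sets have distinct weights. Let $T(P,s)$ be the lightest pattern of a labelling of $P$ with $s_P=s$; it is undefined if there is no such labelling. Since $\omega$ is additive on disjoint sets,

$$
\begin{aligned}
T(\nu,s)&=J(\nu,s),\\
T(P,s)&=\text{the lightest set }T(P',s')\cup T(P'',s'')\text{ with }(s,s',s'')\text{ compatible}.
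\end{aligned}\tag{3}
$$

Put $I_0:=T(\mathcal N,0)$.

Given an index set $J$, we can also run (3) with only those leaf entries that satisfy $J(\nu,s)\subseteq J$. The root entry is then the lightest pattern of a full labelling that is contained in $J$, if one exists. We denote it by $\beta(J)$. Backtracking with a fixed rule for ties gives a full labelling $\lambda(J)$ with pattern $\beta(J)$.

**Remark 1** It will follow from Lemma 2 that $\mathcal M$ consists of the minimal patterns of full labellings. One could therefore generate all patterns and discard the others. However, there may be one pattern for each face of $X$ in $S$, and a single maximal face can have exponentially many faces. To avoid this, we pass directly from one member of $\mathcal M$ to another.

A *move* is a tuple $\tau=(P,s,s',s'')$ such that $P$ is an inner node, $(s,s',s'')\in\Omega_P\times\Omega_{P'}\times\Omega_{P''}$ is compatible, and $T(P',s')$ and $T(P'',s'')$ are defined. For an index set $K$ put

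$$\operatorname{Adj}(K,\tau):=I(C)^{\bar P}\cup T(P',s')\cup T(P'',s''),\qquad C:=\{x\in F(K)\mid\sigma_P(x)=s\}.\tag{4}$$

This is undefined if $C=\emptyset$.

Finally, let $I$ satisfy $\beta(I)=I\ne I_0$, and write $\lambda(I)=(s_Q)$. The equation $I^Q=T(Q,s_Q)$ holds at each leaf and fails at the root. By a fixed rule choose an inclusion-minimal node $P$ at which it fails, and define

$$\operatorname{mov}(I):=(P,s_P,s_{P'},s_{P''}),\qquad \operatorname{par}(I):=\beta\big(I^{\bar P}\cup T(P,s_P)\big).\tag{5}$$

**Algorithm 1** *Listing the maximal solution faces of an LGNEP*

**(S.1)** Compute the sets $J(\nu,s)$, the table $T$ and the list $\tau_1,\dots,\tau_\Lambda$ of all moves. If $I_0$ is undefined, STOP. Otherwise set $K:=I_0$, $j:=0$, $d:=0$ and output $I_0$.

**(S.2)** Find the smallest $i>j$ for which $I:=\operatorname{Adj}(K,\tau_i)$ is defined and passes, in this order, the tests

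$$\beta(I)=I,\qquad I\ne I_0,\qquad \operatorname{par}(I)=K,\qquad\operatorname{mov}(I)=\tau_i .$$

If there is no such $i$, go to (S.3). Otherwise set $K:=I$, $j:=0$, $d:=1-d$, output $K$ if $d=0$, and repeat (S.2).

**(S.3)** If $d=1$, output $K$. If $K=I_0$, STOP. Otherwise let $j$ be the index with $\tau_j=\operatorname{mov}(K)$, set $K:=\operatorname{par}(K)$, $d:=1-d$, and go to (S.2).

A small game shows how (4) and (5) work together.

**Example 1** Player $\nu$ maximizes a scalar $x^\nu\ge0$. For $j=1,\dots,N-1$, players $j$ and $j+1$ share the constraint $e_j:\ x^j+x^{j+1}\le1$. A feasible point is a solution exactly if every player has an active constraint $e_j$.

Take the tree whose inner nodes are the sets $\{1,\dots,j\}$. For $j<N$ the interface of $\{1,\dots,j\}$ records $(x^j,x^{j+1})$. The interface of a leaf records the variables of that player and of the neighbours. So the width is at most 3.

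For $N=5$ we have $\mathcal M=\{I(x),I(y)\}$ with

$$x=\tfrac14(3,1,2,2,2),\qquad y=\tfrac14(1,3,1,2,2).$$

The constraints $e_1,e_3,e_4$ are active at $x$, and $e_1,e_2,e_4$ are active at $y$. Use the test family $\Omega_P=\{\sigma_P(x),\sigma_P(y)\}$ and number the rows player by player. Then $I_0=I(y)$.

For $I=I(x)$ the node chosen in (5) is $P=\{1,2,3,4\}$. Here $x$ and $y$ have the same interface, and $y$ has the lighter pattern. Thus $\operatorname{par}(I)=I_0$.

In the opposite direction, (4) intersects $F(I_0)$ with $x^4=x^5=\frac12$ and keeps the active constraint $e_4$ of player 5. It then inserts the table entries of $\{1,2,3\}$ and $\{4\}$ for the interfaces of $x$. The result is $I(x)$.

For general $N$, every subset of the $e_j$ is the active set of a point near $(\frac12,\dots,\frac12)$. Hence $\mathcal M$ corresponds to the minimal edge covers of a path, whose number is exponential in $N$.

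The analysis starts with the relation between labellings and solutions.

**Lemma 2**

(a) *Let $(s_Q)$ be a full labelling and $x^\nu\in R(\nu,s_\nu)$ for all $\nu$. Then $x\in S$, and $\sigma_Q(x)=s_Q$ for all nodes $Q$. The $x^\nu$ can be chosen so that $I(x)$ is the pattern of the labelling.*

(b) *Every $I\in\mathcal M$ is the pattern of a full labelling.*

(c) *If $\beta(J)$ is defined, it belongs to $\mathcal M$. Moreover, $J\in\mathcal M$ if and only if $\beta(J)=J$.*

*Proof* (a) We first show that $s_Q$ and $\sigma_Q(x)$ agree on the rows of $\bar Q$. At a leaf this is part of the definition of $R(\nu,s_\nu)$. It passes from two children to their parent, because both the labels and the interfaces of $x$ satisfy the first equation of (1).

Next we show $s_Q=\sigma_Q(x)$, going down from the root. At the root both vectors vanish. Suppose that $s_P=\sigma_P(x)$ at an inner node $P$. As $P'$ is disjoint from $P''$, the second equation of (1) and the first step give

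$$(s_{P'})^{P'}=(s_P+s_{P''})^{P'}=(\sigma_P(x)+\sigma_{P''}(x))^{P'}=\sigma_{P'}(x)^{P'}.$$

Hence $s_{P'}=\sigma_{P'}(x)$. The child $P''$ is treated in the same way.

In particular $(s_\nu)^\nu=\sum_{\mu\ne\nu}A^{\nu\mu}x^\mu$. So (2) with $s=s_\nu$ is the problem of player $\nu$ at $x$, and $x\in S$. If each $x^\nu$ lies in the relative interior of $R(\nu,s_\nu)$, then $I(x)^\nu=J(\nu,s_\nu)$ for all $\nu$.

(b) The test family provides $x\in X$ with $I(x)=I$ and $s_Q:=\sigma_Q(x)\in\Omega_Q$ for all $Q$. By Lemma 1(a) we have $x\in S$, and so $x^\nu\in R(\nu,s_\nu)$. Thus $(s_Q)$ is a full labelling whose pattern is contained in $I$. By (a) this pattern is the active set of a solution. Since $I$ is minimal, the pattern equals $I$.

(c) By (a), $\beta(J)$ contains some $I\in\mathcal M$. By (b), $I$ is the pattern of a full labelling, and $I\subseteq J$. Hence $\omega(\beta(J))\le\omega(I)$, which forces $\beta(J)=I$. In particular, $\beta(J)=J$ implies $J\in\mathcal M$.

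Conversely, if $J\in\mathcal M$, then $\beta(J)$ is defined by (b). It is a member of $\mathcal M$ contained in $J$, so it equals $J$. □

The next lemma shows that the step (5) can be reversed.

**Lemma 3** *Let $I\in\mathcal M\setminus\{I_0\}$. Then $K:=\operatorname{par}(I)$ is defined, and*

$$K\in\mathcal M,\qquad \omega(K)<\omega(I),\qquad \operatorname{Adj}(K,\operatorname{mov}(I))=I .$$

*Proof* Let $\lambda(I)=(s_Q)$, and let $P$ be the node in (5). Replace the labels of the nodes $Q\subseteq P$ by a labelling of $P$ with the same top label $s_P$ and with pattern $T(P,s_P)$. This gives a full labelling with pattern

$$\tilde I:=I^{\bar P}\cup T(P,s_P).$$

So $K=\beta(\tilde I)\subseteq\tilde I$ is defined, and $K\in\mathcal M$ by Lemma 2(c). The set $I^P$ is also the pattern of a labelling of $P$ with top label $s_P$, and it differs from the lightest one. Therefore $\omega(K)\le\omega(\tilde I)<\omega(I)$.

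By Lemma 2(a) there are $x,\tilde x\in S$ with

$$I(x)=I,\qquad I(\tilde x)=\tilde I,\qquad\sigma_P(x)=\sigma_P(\tilde x)=s_P .$$

The convex set $C:=\{z\in F(K)\mid\sigma_P(z)=s_P\}$ contains $\tilde x$, and $C\subseteq S$ by Lemma 1. Choose $y\in C$ with $I(y)=I(C)$. Then

$$I(y)^{\bar P}\subseteq\tilde I^{\bar P}=I^{\bar P}.$$

Consider the point $z:=(x^P,y^{\bar P})$. From $\sigma_P(x)=\sigma_P(y)$ we get

$$(Az)^P=(Ax)^P,\qquad (Az)^{\bar P}=(Ay)^{\bar P}.$$

Hence $z\in X$, and each player has the same active constraints at $z$ as at one of the solutions $x$ and $y$. By Lemma 1(a), $z\in S$. Moreover,

$$I(z)=I^P\cup I(y)^{\bar P}\subseteq I .$$

Since $I$ is minimal, equality holds, and so $I(C)^{\bar P}=I^{\bar P}$.

Finally, the minimal choice of $P$ gives $I^P=T(P',s_{P'})\cup T(P'',s_{P''})$. Inserting both identities into (4) yields $\operatorname{Adj}(K,\operatorname{mov}(I))=I$. □

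**Theorem 1** *For every LGNEP, every decomposition tree and every test family, Algorithm 1 terminates, and its outputs are exactly the members of $\mathcal M$, each occurring once. If every $\Omega_P$ has at most $W$ elements, all of encoding length $\operatorname{poly}(L)$, then the delay is $W^4\operatorname{poly}(L)$ and the memory is $W^2\operatorname{poly}(L)$.*

*Proof* By Lemma 2, $I_0=\beta(\{1,\dots,m\})$ is defined if and only if $S\ne\emptyset$, and then $I_0\in\mathcal M$. In this case Lemma 3 shows that $\operatorname{par}$ is the parent map of a tree on $\mathcal M$ with root $I_0$, since it strictly decreases the weight.

By Lemma 2(c), a set that passes the tests in (S.2) is a child of $K$ in this tree. By Lemma 3, each child $I$ of $K$ is produced and accepted for exactly one index $i$, namely the one with $\tau_i=\operatorname{mov}(I)$. Step (S.3) returns to the parent and resumes its scan after this index. So the algorithm is a depth-first traversal of the tree, and $d$ is the parity of the current depth. Sets of even depth are output when they are first entered, and sets of odd depth when they are finally left. This proves the first assertion.

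Each set $J(\nu,s)$ and each value of $\operatorname{Adj}$ is found with $O(m)$ linear programs of size $\operatorname{poly}(L)$, by maximizing the slack of each constraint. As $s'$ and $s''$ determine $s$, there are at most $NW^2$ moves. Hence (S.1) and each evaluation of $\beta$, $\lambda$, $\operatorname{par}$ and $\operatorname{mov}$ take time and memory $W^2\operatorname{poly}(L)$. One execution of (S.2) takes time $W^4\operatorname{poly}(L)$. Between steps, only the data of (S.1) and the triple $(K,j,d)$ are stored.

It remains to bound the number of steps between outputs. Call the first entry into a set and the final exit from a set *events*. There are two kinds of events without output.

- After the entry into a set of odd depth, the next event is the entry into a child or the exit from this set.
- After the exit from a set of even depth, the algorithm stops, enters a sibling, or exits from the parent.

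In both cases the next event, if there is one, produces an output. Between consecutive events, (S.2) and (S.3) are each executed at most once. This proves the delay bound. □

We still need height bounds and a small test family.

**Lemma 4**

(a) *If all subdeterminants of $(A\ \ b)$ have absolute value at most $\Delta$, then $\max\{2,\Delta\}$ is a height bound.*

(b) *Let $H$ be a height bound and $M:=n(n+1)H^2$. For a decomposition tree of width at most $k$, the sets*

$$\Omega_P:=\{w/q\mid w\in\sigma_P(\mathbb R^n)\cap\mathbb Z^m,\ \|w\|_\infty\le M,\ q\in\{1,\dots,M\}\}$$

*form a test family. They satisfy $|\Omega_P|\le(2M+1)^{k+1}$ and can be computed in time $(2M+1)^{k+1}\operatorname{poly}(L+\log H)$.*

*Proof* (a) The entries of $A$ are subdeterminants. The intersection of $\hat X$ with an orthant is a pointed cone, described by the matrix $(A\ \ {-b})$ together with signed unit rows. Each of its extreme rays is determined by $n$ linearly independent rows. By Cramer's rule, the ray is spanned by an integer vector with entries of absolute value at most $\max\{1,\Delta\}$. These vectors, taken over all orthants, generate $\hat X$.

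(b) Let $x\in X$. Write $(x,1)$ as a combination, with positive coefficients, of integer generators $g_1,\dots,g_r$ of $\hat X$ with entries in $[-H,H]$. Choose among them a basis of their linear span, and let $(p,q)$ be the sum of the basis vectors.

An inequality defining $\hat X$ is active at $(x,1)$ if and only if it is active at all $g_j$. This holds if and only if it is active at all basis vectors, that is, at $(p,q)$. Applied to $t\ge0$, this gives $q>0$. Applied to the other inequalities, it gives $I(p/q)=I(x)$.

The basis has at most $n+1$ elements, so $\|p\|_\infty,q\le(n+1)H$. Hence $\sigma_P(p)$ is integral with $\|\sigma_P(p)\|_\infty\le M$, and $\sigma_P(p/q)\in\Omega_P$ for all $P$. Also $\Omega_{\mathcal N}=\{0\}$, so we have a test family.

The subspace $\sigma_P(\mathbb R^n)$ has dimension $\rho(P)\le k$. Gaussian elimination finds $\rho(P)$ coordinates that parametrize it. Trying all integer values in $[-M,M]$ for these coordinates, and all $q$, gives the remaining claims. □

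**Theorem 2** *Given an LGNEP of width $k$ and a height bound $H$, the maximal nonempty convex subsets $F(I)$, $I\in\mathcal M$, of the solution set can be listed, each exactly once, with delay and memory*

$$(nH)^{O(k+1)}\operatorname{poly}(L).$$

*The polynomial does not depend on $k$. The set $X$ need not be bounded, and neither $k$ nor a decomposition tree has to be supplied.*

*Proof* The submatrices of any matrix $B$ satisfy

$$\operatorname{rank}B[R_1,C_1]+\operatorname{rank}B[R_2,C_2]\ge\operatorname{rank}B[R_1\cup R_2,C_1\cap C_2]+\operatorname{rank}B[R_1\cap R_2,C_1\cup C_2]$$

for all row sets $R_1,R_2$ and column sets $C_1,C_2$ (Murota 2000, Sect. 2.1). Hence both summands of $\rho$ are submodular. Moreover $\rho(P)=\rho(\bar P)$ and $\rho(\emptyset)=0$.

For an integer-valued function with these properties on an $N$-element set, and a positive integer $\kappa$, the algorithm of Oum and Seymour (2007) finds a branch decomposition of width at most $\kappa$, if one exists, with $N^{O(\kappa)}$ operations and function evaluations. See also Korhonen and Oum (2026, Theorem 2.1). A branch decomposition is a decomposition tree whose root has been suppressed. Trying $\kappa=1,2,\dots$, we thus obtain a decomposition tree of width at most $\max\{k,1\}$ in time $N^{O(k+1)}\operatorname{poly}(L)$. For $N=1$ the tree is a single node.

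By Lemma 4(a) and Hadamard's inequality we can compute a height bound with $\operatorname{poly}(L)$ digits. We use it in place of $H$ if it is smaller. Lemma 4(b) now gives a test family with $W=(nH)^{O(k+1)}$ whose vectors have length $\operatorname{poly}(L)$. The claim follows from Theorem 1, Lemma 1(b) and $N\le n$. □

We add some comments on the method.

- **Output format.** Dreves (2017) reports each face by its vertices, whereas we report its active constraints. Some change of format is needed for Theorem 2. A face may be unbounded, and even a bounded face, such as a cube, may have exponentially many vertices.

- **Comparison.** Let player $\nu$ maximize $x^\nu$ subject to $0\le x^\nu\le1$ and $\sum_\mu x^\mu\le N+1$. The only solution is $(1,\dots,1)$, but the method of Dreves (2017) inspects $2^N$ tuples of index sets. The width is at most 2 and $H=2$ is a height bound, so Theorem 2 gives polynomial total time.

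- **Small dimensions.** Every nonempty face of $X$ equals $F(J)$ for some $J$ with $|J|\le n$. The interfaces of one relative interior point of each face form a test family with $W\le(m+1)^n$. So for fixed $n$, Algorithm 1 runs in polynomial time without a height bound.

- **Equilibrium selection.** Let $X$ be a nonempty polytope. If $S\ne\emptyset$, a linear criterion $\sum_\nu\langle h^\nu,x^\nu\rangle$ attains its minimum over $S$ at a vertex of $X$. The proof of Lemma 4(b) shows that the interfaces of all vertices lie in the sets $\Omega_P$. By Lemma 2(a), one pass of (3) with the leaf values $\min\{\langle h^\nu,u\rangle\mid u\in R(\nu,s)\}$ in place of the weights finds a best equilibrium. No listing is needed for this.

## 3 Examples

The first two examples are classes with explicit bounds on width and height. The other two show the limits of any improvement of Theorem 2.

**Example 2** (Coupling of low rank) Let $A=A_0+UV$, where $A_0$ is totally unimodular and block diagonal with respect to the players, $U\in\mathbb Z^{m\times r}$ and $V\in\mathbb Z^{r\times n}$. Let $\gamma\ge1$ bound the absolute values of the entries of $U$, $V$ and $b$. Each $A^{P\bar P}$ is a submatrix of $UV$, so the width is at most $2r$.

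A square submatrix of $(A\ \ b)$ has the form $A_1+U_1V_1$. Here $A_1$ is totally unimodular, $U_1$ has $r+1$ columns, and the entries of $U_1,V_1$ are bounded by $\gamma$. We have

$$\det(A_1+U_1V_1)=\det\begin{pmatrix}A_1&U_1\\-V_1&\mathrm{Id}\end{pmatrix}.$$

The matrix on the right has order at most $n+r+2$. Expand its determinant along the last $r+1$ rows, and then along those of the last $r+1$ columns that remain. Only minors of $A_1$ are left. By Lemma 4(a), $((n+r+2)\gamma)^{2r+2}$ is a height bound.

For fixed $r$, delay and memory are therefore polynomial in $L$ and $\gamma$. This covers any number of players with network flow or bipartite matching constraints who are linked by $r$ coupling constraints. Each coupling constraint may be imposed on any subset of the players.

**Example 3** (Regional markets) In the market model of Dreves and Sudermann-Merx (2016), player $\nu$ chooses quantities $x^\nu\in\mathbb R^g_+$ of $g$ goods. The player's total quantity is bounded, and so is the total supply $\sum_\mu x^\mu$. We extend the model by partitioning the players into regions $G$. The players of a region share the further constraints $\sum_{\mu\in G}x^\mu\le D^G$.

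Choose a tree in which every region is a node. The other players see a node $P$ only through $\sum_{\mu\in P}x^\mu$. The players in $P$ see the others through $\sum_{\mu\notin P}x^\mu$ and, if $P$ lies inside a region $G$, through $\sum_{\mu\in G\setminus P}x^\mu$. So the width is at most $3g$.

Apart from repeated rows and signed unit rows, $A$ is the incidence matrix of a union of two laminar families. Such a matrix is totally unimodular (Schrijver 2003, Chap. 41). Hence $\max\{2,\|b\|_1\}$ is a height bound.

For fixed $g$, delay and memory are polynomial in $L$ and $\|b\|_1$, with arbitrary prices for each player. Here the number of linearly independent coupling constraints grows with the number of regions.

**Example 4** (Large height) Let $a_1,\dots,a_N$ be positive integers with sum $2B$. Player $\nu$ solves

$$
\begin{aligned}
\min_{u_\nu,v_\nu}\ u_\nu+v_\nu\quad\text{s.t.}\quad& u_\nu,v_\nu\ge0,\quad u_\nu+v_\nu\le a_\nu,\\
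&2\bar v-\bar u\le B,\quad 2\bar u-\bar v\le B,
\end{aligned}
$$

where $\bar u:=\sum_\mu u_\mu$ and $\bar v:=\sum_\mu v_\mu$. The feasible set is bounded. The game has the form of Example 2 with $r=2$, so its width is at most 4, and only $b$ contains large numbers.

**Proposition 1** *Unless P = NP, no algorithm lists $\mathcal M$ for the games of Example 4 in total time polynomial in $L+|\mathcal M|$.*

*Proof* The origin is a solution. Consider any other solution. We have $u_\nu v_\nu=0$ for every $\nu$, since otherwise player $\nu$ could lower both variables by the same small amount.

By symmetry assume that some $u_\nu>0$. Then the first shared constraint is active, since otherwise $u_\nu$ could be lowered. So $2\bar v=B+\bar u>0$, some $v_\mu$ is positive, and the second shared constraint is active as well. Hence $\bar u=\bar v=B$, which forces $u_\nu+v_\nu=a_\nu$ for all $\nu$. The numbers $a_\nu$ with $u_\nu>0$ thus sum to $B$.

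Conversely, suppose that some of the $a_\nu$ sum to $B$. Give these players $(a_\nu,0)$ and the others $(0,a_\nu)$. Both shared constraints are active. A feasible deviation $(u,v)$ from $(a_\nu,0)$ satisfies $u\ge a_\nu+2v$, so it does not lower the cost. The other players are symmetric, and the point is a solution.

So $S=\{0\}$ if and only if the instance of the NP-complete problem PARTITION (Garey and Johnson 1979) has answer no. Given a listing algorithm with polynomial time bound $\pi$, run it for $\pi(L+1)$ steps. The answer is no exactly if it has stopped with a single output. □

Unless P = NP, we therefore cannot replace $H$ by $\log H$ in Theorem 2, even with two shared constraints.

**Example 5** (Large width) Take a graph on $\{1,\dots,M\}$ with $M\ge2$, and an integer $r\ge2$. Every player has one variable. The first $r$ players have zero costs and the constraints $1\le x_i\le M$. For all $1\le i<j\le r$ and each ordered pair $(p,q)$ of equal or nonadjacent vertices, add three players with variables $u,v,w$ of their own:

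$$
\begin{aligned}
&\max_u\ u&&\text{s.t.}\quad -M\le u\le0,\quad u\le x_i-p,\quad u\le x_j-q,\\
&\min_v\ v&&\text{s.t.}\quad 0\le v\le M,\quad v\ge x_i-p,\quad v\ge x_j-q,\\
&\min_w\ 0&&\text{s.t.}\quad u+1\le w\le v .
\end{aligned}
$$

Each constraint bounds a variable or a difference of two variables, so $A$ is totally unimodular. Thus $X\subseteq[-M,M]^n$ has integral vertices. Since also $Ax\le0$ implies $x=0$, the number $H=M$ is a height bound.

Order the players with $x_1,\dots,x_r$ first, followed by the triples $(u,v,w)$ one after another. Take the initial segments as inner nodes. No constraint of an initial segment contains a later variable, and the later constraints contain at most $r+2$ variables of the segment. Each leaf has $\rho\le3$. So the width is at most $r+2$.

**Proposition 2** *Under the Exponential Time Hypothesis, there is no computable function $f$ such that $S\neq\emptyset$ can be decided in time $f(k)(LH)^{o(k)}$ for LGNEPs of width at most $k$ with a given height bound $H$. This holds even for bounded $X$, totally unimodular $A$ and one variable per player.*

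*Proof* In Example 5, the best responses of the first two players of a triple are

$$u=\min\{0,x_i-p,x_j-q\},\qquad v=\max\{0,x_i-p,x_j-q\}.$$

The third player has a feasible strategy exactly if $v-u\ge1$. For integral $x_i,x_j$ this means $(x_i,x_j)\ne(p,q)$. So an integral solution exists if and only if the graph has a clique of size $r$. By Lemma 1, a nonempty $S$ contains a face of $X$ and hence an integral vertex.

We have $k=r+2$ and $LH=(rM)^{O(1)}$. An algorithm as in the statement would therefore detect cliques of size $r$ in time $\tilde f(r)M^{o(r)}$ for a computable $\tilde f$. Chen et al. (2006) proved that this contradicts the Exponential Time Hypothesis. □

A listing algorithm decides $S\ne\emptyset$ within its delay. Under this hypothesis, the linear dependence on $k$ of the exponent in Theorem 2 is thus optimal.

## 4 Conclusions

Algorithm 1 produces a shortest decomposition of the solution set of an LGNEP into convex sets, without assumptions of boundedness or nondegeneracy. For bounded width and a given polynomial height bound, it has polynomial delay and uses polynomial memory, although there may be exponentially many pieces. Under standard complexity assumptions neither of these two restrictions can be dropped.

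The results are worst-case bounds, and we have not implemented the method. The test family of Lemma 4 is large, so practical use will depend on smaller families tailored to the model. Theorem 1 applies to any such family.
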